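\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Leading-Order Ultimate Bound for Approximate Nonlinear Model Predictive Control at a Smooth Interior Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under standard terminal conditions and quadratic bounds on the value function, an approximate model predictive controller whose feasible plans exceed the optimal cost by at most $\eta\|x\|^2+\beta$ is practically stabilising if $\eta$ is smaller than the state weight $q$. The known ultimate bound is $\sqrt{\beta/(q-\eta)}$ times the square root of the condition number of the value function, a factor that can be arbitrarily large even with two states. We consider problems whose equilibrium is interior to the constraints, whose dynamics and costs are smooth at that point, and whose stage cost penalises the input. Up to a problem-dependent remainder $o(\sqrt\beta)$ as $\beta\to0$, we show that the factor can be replaced by $U_{2n-2}(\sqrt{q/(q-\eta)})$, where $n$ is the number of states and $U_{2n-2}$ is a Chebyshev polynomial. This constant is optimal over the class for every $n$ and every $0\leq\eta<q$. Without smoothness, the known factor cannot be reduced. The proof determines the exact worst-case peak of an $n$-state linear system under a small-gain condition with an offset.
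\end{abstract}

\section{Introduction}
Nonlinear model predictive control (NMPC) is seldom implemented exactly. The optimisation may be stopped early, or replaced by a neural network trained offline. The input sequence in use then has a higher cost than the optimal one, and the closed loop may approach only a neighbourhood of the reference. The size of this neighbourhood determines how accurate the approximation has to be.

One way to obtain guarantees is to retain the previous input sequence and fall back on it when the new one is worse \cite{Scokaert1999,Hose2025}. This yields convergence, but requires memory and an online comparison of costs. Another is to bound the error in the input and treat it as a disturbance acting on a robust design \cite{Hertneck2018,Alsmeier2026}.

Wang, Margellos and Cannon \cite{Wang2026} instead analyse a memoryless controller through its cost suboptimality. Suppose that the stage cost is at least $q\|x\|^2$, the value function lies between $a\|x\|^2$ and $b\|x\|^2$, and the excess cost is at most $\eta\|x\|^2+\beta$ with $\eta<q$. Their main theorem gives the ultimate bound
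\begin{equation}\label{eq:old}
\sqrt{\frac ba}\,\sqrt{\frac{\beta}{q-\eta}}.
\end{equation}
The second factor involves only the stage cost and the suboptimality certificate. The first depends on the value function, which is rarely known, and it can be arbitrarily large for plants with both slow and fast modes.

Near a smooth equilibrium, the closed loop behaves like a linear system whose input is restricted to a sector with an offset. Peak bounds for loops of this kind have been obtained from quadratic Lyapunov functions \cite{Materassi2008} and from exponentially weighted integral quadratic constraints \cite{Schwenkel2023}. Like \eqref{eq:old}, they involve a Lyapunov matrix or a decay rate. In the absence of feedback, Boyd and Doyle \cite{BoydDoyle1987} showed that the peak gain of a stable system of order $n$ is at most $2n+1$ times its $\ell_2$ gain. Their inequality essentially covers the case $\eta=0$. However, closing the loop by a small-gain argument in the peak norm, as in \cite{Balakrishnan1992}, gives a bound in terms of $n$ only when $\eta/q$ is below a threshold of order $n^{-2}$.

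We determine the best constant that can replace $\sqrt{b/a}$ in \eqref{eq:old} and depends only on $n$ and $\eta/q$, over the whole range $0\leq\eta<q$. It is $C_n(\eta/q)$, where
\begin{equation}\label{eq:Cn}
C_n(t)\coloneqq U_{2n-2}\Bigl(\frac1{\sqrt{1-t}}\Bigr)
=\frac{\sinh((2n-1)\theta)}{\sinh\theta}.
\end{equation}
Here $\theta=\artanh\sqrt t$, and $U_m$ is the Chebyshev polynomial of the second kind of degree $m$. In particular,
\begin{equation}
C_1(t)=1,\quad C_2(t)=\frac{3+t}{1-t},\quad C_n(0)=2n-1.
\end{equation}
The controller and the suboptimality condition are those of \cite{Wang2026}, and the controller need not be continuous. We additionally assume that the equilibrium is interior to the constraints, that the data are smooth there, and that the input is penalised. The bound holds up to a remainder $o(\sqrt\beta)$, which vanishes for small $\beta$ in constrained linear-quadratic problems. We show that neither the smoothness assumption nor the remainder can be removed in general. We are not aware of an earlier determination of the optimal constant for $\eta>0$ and $n\geq2$, even for linear systems.

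Section~\ref{sec:main} states the main theorem and reduces it to a peak bound for a linear loop, which is proved in Section~\ref{sec:peak}. Section~\ref{sec:examples} establishes optimality and gives examples, and Section~\ref{sec:conclusion} concludes. Two matrix lemmas are proved in Appendices~\ref{app:riccati} and~\ref{app:initial}.

We use the Euclidean norm and its induced matrix norm, and write $S[x]\coloneqq x^\top Sx$ for a symmetric matrix $S$. The standard facts on Schur complements, eigenvalue interlacing and matrix convexity that we use can be found in \cite{HornJohnson2013}.

\section{Ultimate Bounds for Approximate NMPC}
\label{sec:main}

Let $x_{k+1}=f(x_k,u_k)$, with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^{n_u}$, and place the reference equilibrium at the origin, so that $f(0,0)=0$. Let $\mathcal X$ and $\mathcal U$ be compact constraint sets, and let $\mathcal X_f\subseteq\mathcal X$. An input sequence $\mathbf u=(u_0,\ldots,u_{N-1})$ generates the predictions $z_0=x$ and $z_{j+1}=f(z_j,u_j)$. It is feasible at $x$ if $(z_j,u_j)\in\mathcal X\times\mathcal U$ for $j<N$ and $z_N\in\mathcal X_f$. Its cost is
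\begin{equation}
J_N(x,\mathbf u)=\sum_{j=0}^{N-1}\ell(z_j,u_j)+V_f(z_N).
\end{equation}
The minimum over feasible sequences, assumed to be attained when there are any, is denoted by $V_N(x)$. We fix $c>0$ and set $\Omega_c=\{x:V_N(x)\leq c\}$.

Our first assumption collects the hypotheses that \cite{Wang2026} places on the problem.

\begin{assumption}\label{ass:standard}
There are constants $q,a,b>0$ and a map $\kappa_f:\mathcal X_f\to\mathcal U$ with the following properties.
\begin{enumerate}
\item $\ell(0,0)=0$, and $\ell(x,u)\geq q\|x\|^2$ on $\mathcal X\times\mathcal U$.
\item $0\in\mathcal X_f$, $V_f(0)=0$, and $V_f\geq0$ on $\mathcal X_f$.
\item For $x\in\mathcal X_f$, the state $x^+=f(x,\kappa_f(x))$ lies in $\mathcal X_f$, and $V_f(x^+)+\ell(x,\kappa_f(x))\leq V_f(x)$.
\item $\Omega_c$ is a neighbourhood of the origin, on which $a\|x\|^2\leq V_N(x)\leq b\|x\|^2$.
\end{enumerate}
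\end{assumption}

We call a controller \emph{$(\eta,\beta)$-suboptimal} if, at each $x\in\Omega_c$, it applies the first element of a feasible sequence $\hat{\mathbf u}(x)$ with
\begin{equation}\label{eq:gap}
J_N(x,\hat{\mathbf u}(x))-V_N(x)\leq\eta\|x\|^2+\beta.
\end{equation}
Throughout, we take
\begin{equation}\label{eq:range}
0\leq\eta<q,\quad \rho=1-\frac{q-\eta}{b},\quad 0\leq\beta\leq(1-\rho)c.
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{Wang2026}}]\label{thm:known}
Let Assumption~\ref{ass:standard} and \eqref{eq:range} hold. Under any $(\eta,\beta)$-suboptimal controller, a trajectory starting in $\Omega_c$ remains in $\Omega_c$ and satisfies
\begin{equation}
a\|x_k\|^2\leq\rho^kV_N(x_0)+\beta\frac{1-\rho^k}{1-\rho}.
\end{equation}
Hence $\limsup_{k\to\infty}\|x_k\|$ is at most \eqref{eq:old}.
\end{theorem}

The improvement requires regularity at a single point, together with a penalty on the input.

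\begin{assumption}\label{ass:smooth}
The origin is an interior point of $\mathcal X_f\times\mathcal U$. At the origin, $f$ is differentiable, and $\ell$ and $V_f$ are twice differentiable. For some $r>0$, $\ell(x,u)\geq r\|u\|^2$ on $\mathcal X\times\mathcal U$.
\end{assumption}

\begin{theorem}[Sharp ultimate bound]\label{thm:main}
Let Assumptions~\ref{ass:standard} and~\ref{ass:smooth} hold, and let $0\leq\eta<q$. There is a function $\psi$, depending only on the NMPC problem and on $\eta$, with $\psi(\beta)=o(\sqrt\beta)$ as $\beta\to0$, such that
\begin{equation}\label{eq:main}
\limsup_{k\to\infty}\|x_k\|
\leq C_n(\eta/q)\sqrt{\frac{\beta}{q-\eta}}+\psi(\beta)
\end{equation}
for every $\beta$ as in \eqref{eq:range}, every $(\eta,\beta)$-suboptimal controller and every $x_0\in\Omega_c$. Moreover:
\begin{enumerate}
\item If $f$ is $C^2$ and $\ell,V_f$ are $C^3$ near the origin, then $\psi(\beta)=O(\beta)$.
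\item If $f$ is linear and $\ell,V_f$ are quadratic, then $\psi(\beta)=0$ for all sufficiently small $\beta$.
\item For every $n\geq1$ and $0\leq\eta<q$, the statement becomes false if $C_n(\eta/q)$ is replaced by a smaller constant.
\end{enumerate}
\end{theorem}

All conclusions of Theorem~\ref{thm:known} remain available, so the smaller of \eqref{eq:old} and \eqref{eq:main} may be used. The new bound is the smaller one for small $\beta>0$ whenever $b/a>C_n(\eta/q)^2$. Its leading term does not involve the value function, the horizon, the input weight or the coefficients of the dynamics.

We first express the excess cost as the squared input of a dissipative linear system.

\begin{lemma}\label{lem:lq}
Under Assumptions~\ref{ass:standard} and~\ref{ass:smooth}, there are matrices $F$, $G$ and $P$, with $aI\preceq P\preceq bI$, such that
\begin{equation}\label{eq:diss_q}
P[Fx+Gw]-P[x]\leq\|w\|^2-q\|x\|^2\quad\forall x,w.
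\end{equation}
Furthermore, there are a linear map $w=w(x,u_0)$ and finite nonnegative functions $\epsilon_1(t)=o(t)$ and $\epsilon_2(t)=o(t^2)$ such that every feasible pair with $\|(x,\mathbf u)\|\leq t$ satisfies
\begin{gather}
\|f(x,u_0)-Fx-Gw\|\leq\epsilon_1(t),\label{eq:rem1}\\
\|w\|^2\leq J_N(x,\mathbf u)-V_N(x)+\epsilon_2(t).\label{eq:rem2}
\end{gather}
In case 1) of Theorem~\ref{thm:main}, $\epsilon_1=O(t^2)$ and $\epsilon_2=O(t^3)$. In case 2), both vanish for small $t$.
\end{lemma}

\begin{proof}
Let $f^0$ be the linearisation of $f$ at the origin. The functions $\ell$ and $V_f$ have an interior minimum equal to zero there, so their second-order Taylor polynomials $\ell^0$ and $V_f^0$ are quadratic forms. They satisfy $\ell^0\geq\max\{q\|x\|^2,r\|u\|^2\}$ and $V_f^0\geq0$. Let $J_j^0$ be the horizon-$j$ cost formed from $f^0,\ell^0,V_f^0$. Its unconstrained minimum is a quadratic form $P_j[x]$, attained at a sequence that is linear in $x$.

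For $j\leq N$, all sufficiently small pairs $(x,\mathbf u)$ are feasible for the nonlinear problem, and $J_j=J_j^0+o(\|(x,\mathbf u)\|^2)$. Inserting the minimiser of $J_j^0$ shows that the infimal cost satisfies $V_j(x)\leq P_j[x]+o(\|x\|^2)$. A feasible sequence that does at least as well has $r\|\mathbf u\|^2\leq J_j=O(\|x\|^2)$, so the expansion applies to it too. Therefore
\begin{equation}\label{eq:Vexp}
V_j(x)=P_j[x]+o(\|x\|^2).
\end{equation}
Set $P=P_N$. Then $aI\preceq P\preceq bI$. Appending $\kappa_f$ to a feasible sequence gives $V_N\leq V_{N-1}$ near the origin, where $V_0=V_f$. Hence $P\preceq P_{N-1}$.

By dynamic programming and completion of squares,
\begin{equation}\label{eq:bellman}
\ell^0(x,u)+P_{N-1}[f^0(x,u)]-P[x]=\|w\|^2,
\end{equation}
where $w=M^{1/2}(u-Kx)$ for some $M\succ0$ and some $K$. Define $F,G$ by $f^0(x,u)=Fx+Gw$. Then \eqref{eq:diss_q} follows from \eqref{eq:bellman}, and \eqref{eq:rem1} from differentiability. Also $J_N^0(x,\mathbf u)-P[x]\geq\|w(x,u_0)\|^2$, which gives \eqref{eq:rem2} by \eqref{eq:Vexp}. The remainders are finite for every $t$ because $\mathcal X$ and $\mathcal U$ are compact. In cases 1) and 2), the same argument applies with the corresponding Taylor remainders.
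\end{proof}

The main work lies in the next result, which is proved in Section~\ref{sec:peak}.

\begin{theorem}[Peak bound]\label{thm:peak}
Let $F\in\mathbb R^{n\times n}$, and suppose that some $P\succeq0$ satisfies
\begin{equation}\label{eq:diss}
P[Fx+Gw]-P[x]\leq\|w\|^2-\|x\|^2\quad\forall x,w.
\end{equation}
Let $0\leq\gamma<1$. If $x_0=0$ and, for all $k\geq0$,
\begin{equation}\label{eq:loop}
x_{k+1}=Fx_k+Gw_k,\qquad \|w_k\|^2\leq\gamma^2\|x_k\|^2+1,
\end{equation}
then $\|x_k\|\leq C_n(\gamma^2)/\sqrt{1-\gamma^2}$ for all $k\geq0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:known} covers $\beta=0$, so let $\beta>0$. By the same theorem, $\|x_k\|^2\leq2\beta/(a(1-\rho))$ from some time $k_0$ onwards. By \eqref{eq:gap},
\begin{equation}
r\|\hat{\mathbf u}(x_k)\|^2\leq(b+\eta)\|x_k\|^2+\beta.
\end{equation}
Thus $\|(x_k,\hat{\mathbf u}(x_k))\|\leq L\sqrt\beta$ for $k\geq k_0$, where $L$ depends only on $a,b,q,r,\eta$. Write $\epsilon_i=\epsilon_i(L\sqrt\beta)$ and $\beta'=\beta+\epsilon_2$. For $k\geq k_0$, Lemma~\ref{lem:lq} gives
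\begin{equation}
x_{k+1}=Fx_k+Gw_k+d_k,\qquad\|d_k\|\leq\epsilon_1,
\end{equation}
with $\|w_k\|^2\leq\eta\|x_k\|^2+\beta'$. We may therefore choose matrices $\Delta_k$ with $\|\Delta_k\|\leq1$ that map the stacked vector $(\sqrt\eta\,x_k,\sqrt{\beta'})$ to $w_k$.

Define $y_{k_0}=0$ and
\begin{equation}
y_{k+1}=Fy_k+G\Delta_k
\begin{bmatrix}\sqrt\eta\,y_k\\ \sqrt{\beta'}\end{bmatrix}.
\end{equation}
Theorem~\ref{thm:peak} applies to $\sqrt{q/\beta'}\,y_k$, with the matrices $F$, $\sqrt q\,G$, $P/q$ and with $\gamma^2=\eta/q$. It yields
\begin{equation}
\|y_k\|\leq C_n(\eta/q)\sqrt{\beta'/(q-\eta)}.
\end{equation}
The difference $z_k=x_k-y_k$ obeys $z_{k+1}=Fz_k+Gw_k'+d_k$ with $\|w_k'\|^2\leq\eta\|z_k\|^2$. From \eqref{eq:diss_q} and $P\preceq bI$,
\begin{equation}
\sqrt{P[z_{k+1}]}\leq\sqrt{\rho P[z_k]}+\sqrt b\,\epsilon_1.
\end{equation}
Iterating and using $P\succeq aI$ proves \eqref{eq:main} with
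\begin{equation}
\psi(\beta)=C_n(\eta/q)\frac{\sqrt{\beta+\epsilon_2}-\sqrt\beta}{\sqrt{q-\eta}}
+\sqrt{\frac ba}\,\frac{\epsilon_1}{1-\sqrt\rho}.
\end{equation}
The stated properties of $\psi$ follow from those of $\epsilon_1$ and $\epsilon_2$. Item 3) follows from Proposition~\ref{prop:sharp} below.
\end{proof}

\section{Peak Bound for the Linearised Loop}
\label{sec:peak}

The bound \eqref{eq:old} comes from one invariant level set. To prove Theorem~\ref{thm:peak}, we instead attach an energy to every window of the past trajectory and bound all these energies simultaneously.

By continuity of $C_n$, it suffices to treat $0<\gamma<1$. With $\theta=\artanh\gamma$, the claim reads
\begin{equation}\label{eq:claim}
\gamma\|x_k\|\leq\sinh((2n-1)\theta).
\end{equation}
The trajectory stays in the reachable subspace, and the right-hand side increases with $n$. Restricting to that subspace in an orthonormal basis, we may assume that $(F,G)$ is controllable. If the subspace is trivial, there is nothing to prove.

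\subsection{Normalisation of the Loop}

Consider the finite-horizon available storages \cite{Willems1972}, given by $\Pi_0=0$ and
\begin{equation}\label{eq:Pi}
\Pi_{j+1}[x]=\max_w\bigl\{\gamma^2\|x\|^2-\|w\|^2+\Pi_j[x^+]\bigr\},
\end{equation}
where $x^+=Fx+Gw$. Induction with \eqref{eq:diss} gives $\Pi_j\preceq\Pi_{j+1}\preceq\gamma^2P$. The maxima exist because $G^\top PG\preceq I$, so that $I-G^\top\Pi_jG\succeq(1-\gamma^2)I$. The limit $\Pi$ is a fixed point of \eqref{eq:Pi}. Completing the square gives
\begin{equation}\label{eq:square}
\|w\|^2-\gamma^2\|x\|^2=\|v\|^2+\Pi[x^+]-\Pi[x],
\end{equation}
where $v=(I-G^\top\Pi G)^{1/2}(w-Lx)$ for a suitable matrix $L$. Taking $v$ as the input, we obtain a controllable system $x^+=Ax+Bv$. By \eqref{eq:diss} and \eqref{eq:square}, the matrix $Z=P-\Pi\succeq0$ satisfies
\begin{equation}\label{eq:Zx}
Z[x^+]-Z[x]\leq\|v\|^2-(1-\gamma^2)\|x\|^2.
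\end{equation}
Hence $A$ is Schur stable.

We now change to state coordinates $s$ in which the controllability Gramian is the identity, keeping the same symbols for the transformed matrices and quadratic forms. Thus
\begin{equation}\label{eq:coiso}
s^+=As+Bv,\qquad AA^\top+BB^\top=I.
\end{equation}
For symmetric $S\succ-I$, define
\begin{align}
\mathcal R(S)[s]&\coloneqq\min_v\bigl\{\|v\|^2+S[As+Bv]\bigr\},\\
\mathcal K(S)&\coloneqq I-(I+S)^{-1}.
\end{align}
Let $S_j=\Pi-\Pi_j$ and $D_j=S_j-S_{j+1}$. Both are positive semidefinite. By \eqref{eq:Pi} and \eqref{eq:square},
\begin{equation}\label{eq:D0}
S_{j+1}=\mathcal R(S_j),\qquad D_0[s]=\gamma^2\|x\|^2,
\end{equation}
and the constraint in \eqref{eq:loop} becomes
\begin{equation}\label{eq:flux}
\|v_k\|^2+S_0[s_{k+1}]-S_0[s_k]\leq1.
\end{equation}
With $H=D_0/\sinh^2\theta\succ0$, inequality \eqref{eq:Zx} becomes
\begin{equation}\label{eq:Z}
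Z[s^+]-Z[s]\leq\|v\|^2-H[s].
\end{equation}
Since the Gramian is $I$, the infimal input energy needed to reach $s$ from the origin is $\|s\|^2$. Summing \eqref{eq:Z} along such trajectories gives $Z\preceq I$. Together with $S_0=\Pi\preceq\gamma^2(Z+S_0)$, this yields
\begin{equation}\label{eq:S0}
S_0\preceq\sinh^2\theta\,I.
\end{equation}

Let $T=[\,B\ \ A\,]$. Because $TT^\top=I$, for every symmetric $S\succ-I$ we have $I+T^\top ST\succ0$ and
\begin{equation}\label{eq:inverse}
(I+T^\top ST)^{-1}=I-T^\top\mathcal K(S)T.
\end{equation}
Eliminating $v$ from $I+T^\top ST$ leaves the Schur complement $I+\mathcal R(S)$. Reading off the lower diagonal block of \eqref{eq:inverse}, and computing $\det(I+T^\top ST)$ in two ways, we obtain
\begin{align}
\mathcal K(\mathcal R(S))&=A^\top\mathcal K(S)A,\label{eq:linearise}\\
\det(I+S)&=\det(I+B^\top SB)\det(I+\mathcal R(S)).\label{eq:det}
\end{align}

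Finally, let $M_j=I+B^\top S_jB$, so that $M_j\succeq M_{j+1}\succ0$. Define $\delta_j\geq0$ and $\phi_j\geq0$ by
\begin{align}
\cosh^2\delta_j&=\lambda_{\max}(M_{j+1}^{-1}M_j),\\
\phi_j&=\tr\arsinh(S_j^{1/2}).
\end{align}
The following two lemmas are proved in the appendices.

\begin{lemma}\label{lem:angles}
For every $j\geq0$,
\begin{align}
\phi_j-\phi_{j+2}&\geq\delta_j,\label{eq:first}\\
\phi_j-2\phi_{j+1}+\phi_{j+2}&\geq\log\cosh\delta_j.\label{eq:second}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:initial}
$\phi_0+\phi_1\leq(2n-1)\theta$.
\end{lemma}

These quantities have classical counterparts. The increments $D_j$ are those of the Chandrasekhar recursions \cite{Morf1974}, and $\tanh\delta_j$ plays the role of a reflection coefficient in a layered medium \cite{Bruckstein1987}. The sum $\phi_j+\phi_{j+1}$ is a nonlinear analogue of the sums of Hankel singular values used in \cite{BoydDoyle1987}. Products of the same form as $e^{2\phi_j}$ occur in error bounds for model reduction \cite{Green1988}. No result from these works is needed below.

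\subsection{A Maximum Principle over Past Windows}

\begin{proposition}\label{prop:max}
If $s_0=0$ and \eqref{eq:flux} holds for all $k\geq0$, then $D_0[s_k]\leq\sinh^2(\phi_0+\phi_1)$ for all $k\geq0$.
\end{proposition}

\begin{proof}
\emph{Step 1: An inequality for one transition.}
By \eqref{eq:D0}, there are matrices $L_j$ such that
\begin{align}
\Lambda_j(s,v)&\coloneqq\|v\|^2+S_j[s^+]-S_{j+1}[s]\notag\\
&=M_j[v-L_js].
\end{align}
We claim that, for $0<\zeta\leq1$,
\begin{multline}\label{eq:onestep}
D_j[s^+]\leq\bigl(1+(\zeta^{-1}-1)\tanh^2\delta_j\bigr)\\
\times\bigl(D_{j+1}[s]+\zeta\Lambda_j(s,v)\bigr).
\end{multline}
Set $z=M_j^{1/2}(v-L_js)$ and $\Theta=D_j^{1/2}BM_j^{-1/2}$. Then $\Lambda_j=\|z\|^2$ and $D_j^{1/2}s^+=y+\Theta z$, where $y$ depends only on $s$. Since
\begin{equation}
\Theta^\top\Theta=I-M_j^{-1/2}M_{j+1}M_j^{-1/2},
\end{equation}
we have $\|\Theta\|=\tanh\delta_j<1$. The quantity $\Lambda_{j+1}=\Lambda_j-D_j[s^+]+D_{j+1}[s]$ is nonnegative for every $v$. Hence
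\begin{equation}
D_{j+1}[s]\geq\max_{z'}\bigl\{\|y+\Theta z'\|^2-\|z'\|^2\bigr\}=\|h\|^2,
\end{equation}
where $h=(I-\Theta\Theta^\top)^{-1/2}y$. Now
\begin{equation}
y+\Theta z=
\begin{bmatrix}(I-\Theta\Theta^\top)^{1/2}&\zeta^{-1/2}\Theta\end{bmatrix}
\begin{bmatrix}h\\ \zeta^{1/2}z\end{bmatrix}.
\end{equation}
The block row has squared norm $\|I+(\zeta^{-1}-1)\Theta\Theta^\top\|$, which proves \eqref{eq:onestep}.

\emph{Step 2: Choice of the weights.}
Fix $\varepsilon>0$, and let
\begin{equation}
\begin{gathered}
R_j=\phi_j+\phi_{j+1}+\varepsilon2^{-j},\qquad\tau_j=R_j-R_{j+1},\\
p_j=\cosh R_j,\qquad t_j=\cosh\delta_j.
\end{gathered}
\end{equation}
By Lemma~\ref{lem:angles}, $\tau_j>\delta_j$ for $j\geq0$, and $\tau_{j-1}-\tau_j\geq\log(t_{j-1}t_j)$ for $j\geq1$. The first inequality implies $p_j>t_jp_{j+1}$. Define $\zeta_0=1$ and
\begin{align}
\zeta_{j+1}&=1-t_jp_{j+1}/p_j\in(0,1),\\
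\mu_j&=1+(\zeta_{j+1}^{-1}-1)\tanh^2\delta_j.
\end{align}
Then $\mu_j\zeta_{j+1}=1-p_{j+1}/(t_jp_j)$. We show that, for all $j\geq0$,
\begin{align}
\mu_j\bigl(\sinh^2R_{j+1}+\zeta_{j+1}p_j^2\bigr)&\leq\sinh^2R_j,\label{eq:w1}\\
\mu_j\zeta_{j+1}&\leq\zeta_j.\label{eq:w2}
\end{align}

On expansion, the right-hand side of \eqref{eq:w1} minus its left-hand side equals
\begin{equation}
\frac{p_{j+1}\bigl(t_j^2-2t_jp_jp_{j+1}+p_j^2+p_{j+1}^2-1\bigr)}{t_j(p_j-t_jp_{j+1})}.
\end{equation}
The bracket in the numerator factors as
\begin{equation}
(\cosh\tau_j-t_j)\bigl(\cosh(R_j+R_{j+1})-t_j\bigr),
\end{equation}
and both factors are positive. This proves \eqref{eq:w1}.

Inequality \eqref{eq:w2} is clear for $j=0$. For $j\geq1$, it is equivalent to $p_{j-1}p_{j+1}/p_j^2\geq t_{j-1}t_j$. The left-hand side is the value at $\chi=\tanh R_j\in[0,1]$ of the concave quadratic
\begin{equation}
(\cosh\tau_{j-1}+\chi\sinh\tau_{j-1})(\cosh\tau_j-\chi\sinh\tau_j).
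\end{equation}
Its values at $\chi=0$ and $\chi=1$ are $\cosh\tau_{j-1}\cosh\tau_j$ and $e^{\tau_{j-1}-\tau_j}$. Both are at least $t_{j-1}t_j$, so \eqref{eq:w2} holds.

\emph{Step 3: Induction over time.}
Extend $s_k$ and $v_k$ by zero for $k<0$. For $j,k\geq0$, define $g_j^k=D_j[s_{k-j}]$ and
\begin{equation}
e_j^k=\sum_{i=0}^{j-1}p_i^2-\sum_{i=k-j}^{k-1}\|v_i\|^2-S_0[s_k]+S_j[s_{k-j}].
\end{equation}
Thus $e_j^k$ is the unused part of an energy allowance for the $j$ steps preceding time $k$, and $e_0^k=0$. The definitions and \eqref{eq:flux} give
\begin{align}
e_{j+1}^k&=e_j^k+p_j^2-\Lambda_j(s_{k-j-1},v_{k-j-1}),\label{eq:depth}\\
e_{j+1}^{k+1}&\geq e_j^k+\sinh^2R_j-g_j^k.\label{eq:time}
\end{align}
We prove by induction on $k$ that $e_j^k\geq0$ for all $j$. This is clear for $k=0$. Suppose it holds at time $k$. We first show that
\begin{equation}\label{eq:gbound}
g_j^k\leq\sinh^2R_j+\zeta_je_j^k\qquad\forall j\geq0.
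\end{equation}
For $j\geq k$, this holds because $g_j^k=0$. Suppose it holds for $j+1$. Applying \eqref{eq:onestep} to the transition at time $k-j-1$ with $\zeta=\zeta_{j+1}$, and then using \eqref{eq:depth}, \eqref{eq:w1} and \eqref{eq:w2}, we find
\begin{align}
g_j^k&\leq\mu_j\bigl(\sinh^2R_{j+1}+\zeta_{j+1}(e_{j+1}^k+\Lambda_j)\bigr)\notag\\
&=\mu_j\bigl(\sinh^2R_{j+1}+\zeta_{j+1}(e_j^k+p_j^2)\bigr)\notag\\
&\leq\sinh^2R_j+\zeta_je_j^k.
\end{align}
So \eqref{eq:gbound} follows by downward induction on $j$. Substitution into \eqref{eq:time} gives $e_{j+1}^{k+1}\geq(1-\zeta_j)e_j^k\geq0$, which completes the induction on $k$.

Taking $j=0$ in \eqref{eq:gbound} and letting $\varepsilon\to0$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peak}]
By \eqref{eq:D0} and Proposition~\ref{prop:max},
\begin{equation}\label{eq:instance}
\gamma\|x_k\|\leq\sinh(\phi_0+\phi_1).
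\end{equation}
Lemma~\ref{lem:initial} now gives \eqref{eq:claim}.
\end{proof}

For a given system, \eqref{eq:instance} is never weaker than \eqref{eq:claim}. Evaluating it requires one Riccati equation and one Lyapunov equation.

\section{Optimality and Examples}
\label{sec:examples}

\subsection{Optimality of the Constant}

All-pass systems with widely separated poles are the familiar extremal examples for the inequality of \cite{BoydDoyle1987}. We use the same systems, but charge their modes in closed loop, starting with the slowest. Each charged mode enlarges the state, and with it the error that \eqref{eq:gap} permits while the next mode is charged.

\begin{proposition}\label{prop:sharp}
Let $n,N\geq1$, $0\leq\eta<q$ and $C<C_n(\eta/q)$. There is a single-input linear-quadratic problem with $n$ states that satisfies Assumptions~\ref{ass:standard} and~\ref{ass:smooth} and has the following property. For every $0<\beta\leq(1-\rho)c$, some smooth $(\eta,\beta)$-suboptimal controller has a periodic orbit in $\Omega_c$ with $\max_k\|x_k\|>C\sqrt{\beta/(q-\eta)}$.
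\end{proposition}

\begin{proof}
\emph{Step 1: The cascade.}
Let $\sigma_1=0$ and $\sigma_2,\ldots,\sigma_m\in(0,1)$. With input $y^{(0)}=w$ and output $y=y^{(m)}$, consider
\begin{equation}\label{eq:cascade}
\begin{aligned}
\xi_i^+&=\sigma_i\xi_i+(1-\sigma_i)y^{(i-1)},\\
y^{(i)}&=(1+\sigma_i)\xi_i-\sigma_iy^{(i-1)},
\end{aligned}
\qquad i=1,\ldots,m.
\end{equation}
The system is Schur stable, and $y$ depends only on $\xi$ because $\sigma_1=0$. The form $E[\xi]=\sum_i\frac{1+\sigma_i}{1-\sigma_i}\xi_i^2$ satisfies
\begin{equation}\label{eq:lossless}
E[\xi^+]-E[\xi]=w^2-y^2.
\end{equation}
In coordinates where $E=I$, the map $(\xi,w)\mapsto(\xi^+,y)$ is therefore orthogonal. The controllability Gramian is then the identity, so the system is controllable.

For $\gamma=\tanh\theta\in[0,1)$, define
\begin{equation}
\begin{gathered}
O_j=\frac{\sinh(2j\theta)}{\sinh\theta},\qquad
Y_j=\frac{\sinh((2j-1)\theta)}{\tanh\theta},\\
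W_j=\cosh((2j+1)\theta),
\end{gathered}
\end{equation}
with limits taken at $\theta=0$. The addition formulae give
\begin{equation}\label{eq:addition}
\begin{gathered}
O_j+W_j=Y_{j+1},\qquad O_j+2W_j=O_{j+1},\\
W_j^2=1+\gamma^2Y_{j+1}^2.
\end{gathered}
\end{equation}

\emph{Step 2: Reaching the peak.}
We claim that, for all $m\geq1$, $j\geq0$ and $\varepsilon>0$, the poles can be chosen so that the following holds. From every initial state, some finite sequence of signs in the feedback
\begin{equation}\label{eq:signs}
w=\pm\sqrt{1+\gamma^2(y+O_j)^2}
\end{equation}
leads to a state with $|y+O_j|>Y_{j+m}-\varepsilon$.

Keep the positive sign at first. By \eqref{eq:addition}, $\bar\xi=(W_j,\ldots,W_j)$ is then an equilibrium for every choice of poles, and $y+O_j=Y_{j+1}$ there. Deviations from it satisfy \eqref{eq:lossless} and $|\tilde w|\leq\gamma|\tilde y|$. Hence $\tilde y$ and $\tilde w$ are square summable, and $\xi\to\bar\xi$ from every initial state. This proves the claim for $m=1$.

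For $m>1$, take $\sigma_1,\ldots,\sigma_{m-1}$ from the claim for $(m-1,j+1,\varepsilon)$. Start at $\bar\xi$, and temporarily set $\sigma_m=1$ in \eqref{eq:cascade}. Then $\xi_m$ remains equal to $W_j$, and
\begin{equation}
y+O_j=O_{j+1}-y^{(m-1)}.
\end{equation}
After negating their states and input, the first $m-1$ sections form the loop for $(m-1,j+1)$. Some finite sign sequence therefore achieves $|y+O_j|>Y_{j+m}-\varepsilon$. By continuity, the same sequence does so for some $\sigma_m<1$ and all initial states near $\bar\xi$. Such a state is reached from anywhere by keeping the positive sign for long enough. The claim follows.

\emph{Step 3: The control problem.}
Fix $\varepsilon\in(0,1)$ and apply the claim with $m=n$, $j=0$ and $\gamma^2=(1-\varepsilon)\eta/q$. It gives a path from the origin to a state $\xi^\ast$ with $|y|>Y_n-\varepsilon$, along which $w^2\leq\gamma^2y^2+1$. By stability and controllability, the path can be continued back to the origin with $|w|\leq1$. Deleting loops leaves a cycle through $\xi^\ast$ whose states are distinct.

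By stability, there are $E_1\succeq0$ and $\varepsilon_0>0$ such that $E_1[\xi^+]-E_1[\xi]\leq\frac12w^2-\varepsilon_0\|\xi\|^2$. Let $P=(1-\varepsilon)E+\varepsilon E_1$ and $u=w$, and pass to linear coordinates $x$ in which
\begin{equation}
q\|x\|^2=(1-\varepsilon)y^2+\varepsilon\varepsilon_0\|\xi\|^2.
\end{equation}
The cycle then satisfies $u^2\leq\eta\|x\|^2+1$. Define
\begin{equation}
\ell(x,u)=u^2+P[x]-P[x^+]\geq q\|x\|^2+\tfrac\varepsilon2u^2,
\end{equation}
and take $V_f(x)=P[x]$, $\kappa_f=0$, $\mathcal X=\mathcal X_f=\{x:P[x]\leq1\}$, $\mathcal U=[-2,2]$ and $c=1$. Then $J_N(x,\mathbf u)=P[x]+\|\mathbf u\|^2$ and $V_N(x)=P[x]$. Both assumptions hold, with $a$ and $b$ the extreme eigenvalues of $P\succeq qI$.

Choose a smooth $\chi:\mathbb R^n\to[-1,1]$ such that $u=\chi(x)\sqrt{\eta\|x\|^2+1}$ at the finitely many states of the cycle. Set
\begin{equation}
\hat{\mathbf u}(x)=\bigl(\chi(x/\sqrt\beta)\sqrt{\eta\|x\|^2+\beta},\,0,\ldots,0\bigr).
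\end{equation}
This sequence satisfies \eqref{eq:gap}, and its first input gives $P[x^+]\leq\rho P[x]+\beta$. Since $\beta\leq1-\rho$, it is feasible on $\Omega_c$. The cycle scaled by $\sqrt\beta$ is a periodic orbit, and the same inequality places it in $\Omega_c$. Its largest norm is at least $\sqrt{(1-\varepsilon)\beta/q}\,(Y_n-\varepsilon)$. As $\varepsilon\to0$, this tends to $C_n(\eta/q)\sqrt{\beta/(q-\eta)}$.
\end{proof}

\subsection{Necessity of Smoothness and of the Remainder}

Under Assumption~\ref{ass:standard} alone, the ultimate bound of Theorem~\ref{thm:known} cannot be improved, even for a single state.

\begin{proposition}\label{prop:nonsmooth}
Let $0\leq\eta<q\leq a<b$ and $C<\sqrt{b/a}$. There is a problem with $n=1$ that satisfies Assumption~\ref{ass:standard}, and Assumption~\ref{ass:smooth} except for the twice differentiability of the costs, with the following property. For every $0<\beta\leq(1-\rho)c$, some $(\eta,\beta)$-suboptimal controller has a periodic orbit in $\Omega_c$ with $\max_k|x_k|>C\sqrt{\beta/(q-\eta)}$. For any one such $\beta$, the problem can be modified to satisfy both assumptions while retaining this orbit.
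\end{proposition}

\begin{proof}
Let $x^+=u$. Set $V(x)=bx^2$ for $x\geq0$ and $V(x)=ax^2$ for $x<0$. For $\varepsilon\in(0,1)$ and $r=\varepsilon a(1-\rho)$, define
\begin{equation}
\ell(x,u)=\max\{qx^2+ru^2,\;V(x)-V(u)\}.
\end{equation}
Take $V_f=V$, $\kappa_f=0$, $c=1$ and $\mathcal X=\mathcal X_f=\mathcal U=\{V\leq1\}$. Since $\ell(x,u)\geq V(x)-V(u)$, with equality at $u=0$, we have $V_N=V$. The excess cost of $(u,0,\ldots,0)$ is
\begin{equation}
\max\{qx^2+ru^2+V(u)-V(x),\,0\}.
\end{equation}
Define distinct states $x_0=0$, $x_1,\ldots,x_{K-1}>0$ and $x_K<0$ by $V(x_{k+1})=\rho V(x_k)+(1-\varepsilon)\beta$. Let the controller return $(x_{k+1},0,\ldots,0)$ at $x_k$ for $k<K$, and the zero sequence elsewhere. As $V(x_k)\leq\beta/(1-\rho)$, we have $rx_{k+1}^2\leq\varepsilon\beta$, so \eqref{eq:gap} holds. The orbit is periodic, and
\begin{equation}
x_K^2=(1-\varepsilon)(1-\rho^K)\,\frac ba\,\frac{\beta}{q-\eta}.
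\end{equation}
Taking $\varepsilon$ small and $K$ large proves the first assertion.

For the second, choose $\tau>0$ smaller than every nonzero $|x_k|$. Redefine $V(x)=bx^2$ for $|x|<\tau$, form $\ell$ as before, and replace it by $bx^2+ru^2$ on $\{|x|,|u|<\tau\}$. It remains true that $\ell(x,u)\geq V(x)-V(u)$ with equality at $u=0$, and the costs along the orbit are unchanged. The data are now linear-quadratic near the origin.
\end{proof}

Since $C_1=1$, the second assertion shows that $\psi$ cannot be omitted from \eqref{eq:main}.

\subsection{Two-State Systems}

For $n=2$, $q=1$ and data as in item 1) of Theorem~\ref{thm:main}, the bound reads
\begin{equation}\label{eq:two}
\limsup_{k\to\infty}\|x_k\|\leq\frac{3+\eta}{1-\eta}\sqrt{\frac{\beta}{1-\eta}}+O(\beta).
\end{equation}

Consider $x^+=x+\operatorname{diag}(1,h)u$ with $0<h<1$ and $\ell=\|x\|^2+\|u\|^2$. Take the unconstrained infinite-horizon cost as terminal cost, and a small level set of it as terminal set. Near the origin, $V_N$ is a diagonal quadratic form with entries $(1+\sqrt5)/2$ and $(1+\sqrt{1+4/h^2})/2$. The factor $\sqrt{b/a}$ in \eqref{eq:old} therefore exceeds $(2h)^{-1/2}$, whereas the factor in \eqref{eq:two} is independent of $h$. For $h=10^{-4}$ and $\eta=1/2$, the first exceeds $70$ and the second equals $7$.

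The coupled-tanks problem of \cite{Wang2026} has $n=2$ and $q=1$, with an interior equilibrium, smooth data near it and a positive input weight. Hence \eqref{eq:two} applies whenever the hypotheses of Theorem~\ref{thm:known} hold. These require \eqref{eq:gap} throughout $\Omega_c$, which a scenario certificate alone does not provide. For a well-conditioned problem, \eqref{eq:old} may be the smaller bound, and we claim no numerical improvement for that example.

\section{Conclusion}
\label{sec:conclusion}

For approximate NMPC with a smooth interior equilibrium and a penalised input, we have shown that the conditioning of the value function can be removed from the leading term of the ultimate bound as $\beta\to0$. The optimal replacement is the Chebyshev factor \eqref{eq:Cn}, for every state dimension and every $0\leq\eta<q$. It grows like $(1-\eta/q)^{-(n-1)}$ as $\eta$ approaches $q$. In the worst case over $n$-state problems with $n\geq2$, increasing $\eta$ is therefore more costly than the ratio $\beta/(q-\eta)$ alone suggests. For nonsmooth problems, the bound of \cite{Wang2026} is optimal.

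\appendices
\section{Inequalities along the Riccati Recursion}
\label{app:riccati}

We prove Lemma~\ref{lem:angles}. Let $K_j=\mathcal K(S_j)$. Then $0\preceq K_{j+1}\preceq K_j\prec I$, and \eqref{eq:linearise} gives $K_{j+1}=A^\top K_jA$. For a matrix $\Gamma$ with $\|\Gamma\|<1$ and singular values $\sigma_i$, write $\Phi(\Gamma)=\sum_i\artanh\sigma_i$. Then $\phi_j=\Phi(K_j^{1/2})$.

\begin{proof}[Proof of \eqref{eq:first}]
For $\|\Gamma\|<1$, consider the positive definite matrices
\begin{equation}
\Sigma_\pm(\Gamma)=\begin{bmatrix}I&\pm\Gamma\\ \pm\Gamma^\top&I\end{bmatrix}.
\end{equation}
The eigenvalues of $\Sigma_-^{-1}\Sigma_+$ that exceed one are $(1+\sigma_i)/(1-\sigma_i)$ for $\sigma_i>0$. By eigenvalue interlacing,
\begin{equation}\label{eq:variational}
e^{2\Phi(\Gamma)}=\max_X\frac{\det(X^\top\Sigma_+X)}{\det(X^\top\Sigma_-X)}.
\end{equation}
The maximum is over matrices of full column rank with any number of columns, an empty determinant being one.

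Apply this to
\begin{equation}
\Gamma=\begin{bmatrix}(K_j-K_{j+1})^{1/2}\\ K_{j+1}^{1/2}\end{bmatrix}
\begin{bmatrix}B&A\end{bmatrix}.
\end{equation}
Since $\Gamma^\top\Gamma=T^\top K_jT$ and $TT^\top=I$, we have $\Phi(\Gamma)=\phi_j$. The lower right block $\Gamma_{22}=K_{j+1}^{1/2}A$ has $\Phi(\Gamma_{22})=\phi_{j+2}$.

Label the coordinates of $\Sigma_\pm$ by $(y_1,y_2,v,s)$, following the row and column blocks of $\Gamma$. The principal submatrices on $(y_2,s)$ are $\Sigma_\pm(\Gamma_{22})$. Since $\Sigma_-$ is obtained from $\Sigma_+$ by negating $(v,s)$, eliminating $(y_2,s)$ leaves Schur complements on $(y_1,v)$ of the form
\begin{equation}
\Xi_\pm=\begin{bmatrix}\Xi_{11}&\pm\Xi_{12}\\ \pm\Xi_{12}^\top&\Xi_{22}\end{bmatrix}.
\end{equation}
The block $\Xi_{22}$ results from deleting $y_1$ and eliminating $y_2$, which gives $I-T^\top K_{j+1}T$, and then eliminating $s$. By \eqref{eq:inverse}, $\Xi_{22}=M_{j+1}^{-1}$. If $y_1$ is eliminated instead of deleted, the same computation gives
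\begin{equation}
\Xi_{22}-\Xi_{12}^\top\Xi_{11}^{-1}\Xi_{12}=M_j^{-1}.
\end{equation}
Hence $\Gamma'=\Xi_{11}^{-1/2}\Xi_{12}\Xi_{22}^{-1/2}$ satisfies
\begin{equation}
\Gamma'^\top\Gamma'=I-M_{j+1}^{1/2}M_j^{-1}M_{j+1}^{1/2},
\end{equation}
and $\|\Gamma'\|=\tanh\delta_j$. The matrices $\Xi_\pm$ are simultaneously congruent to $\Sigma_\pm(\Gamma')$, so some $\xi\neq0$ has $\Xi_+[\xi]=e^{2\delta_j}\Xi_-[\xi]$.

Extend $\xi$ to a vector $\hat\xi$ by choosing the $(y_2,s)$ coordinates to minimise $\Sigma_-[\hat\xi]$. Then $\Sigma_-[\hat\xi]=\Xi_-[\xi]$, and $\hat\xi$ is $\Sigma_-$-orthogonal to the $(y_2,s)$ subspace. Let $X_2$, with columns in that subspace, attain \eqref{eq:variational} for $\Gamma_{22}$, and set $X=[\,\hat\xi\ \ X_2\,]$. We have
\begin{equation}
\frac{\det(X^\top\Sigma_\pm X)}{\det(X_2^\top\Sigma_\pm X_2)}
=\min_z\Sigma_\pm[\hat\xi+X_2z].
\end{equation}
For the minus sign, this equals $\Xi_-[\xi]$. For the plus sign, it is at least $\Xi_+[\xi]$. Thus \eqref{eq:variational} gives $e^{2\phi_j}\geq e^{2\delta_j}e^{2\phi_{j+2}}$.
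\end{proof}

\begin{proof}[Proof of \eqref{eq:second}]
Since $\artanh\sigma=\log(1+\sigma)-\frac12\log(1-\sigma^2)$,
\begin{equation}\label{eq:split}
\phi_j=\log\det(I+K_j^{1/2})+\tfrac12\log\det(I+S_j).
\end{equation}
By \eqref{eq:det}, the second difference of the last term is $\frac12\log\det(M_{j+1}^{-1}M_j)$. This is at least $\log\cosh\delta_j$, because every eigenvalue of $M_{j+1}^{-1}M_j$ is at least one.

It remains to show that the first term in \eqref{eq:split} is convex in $j$. In view of the identity
\begin{equation}
\log(1+\sigma)=\frac1\pi\int_0^\infty\frac{\log(1+t^2\sigma^2)}{1+t^2}\,dt,\qquad\sigma\geq0,
\end{equation}
it suffices to prove that $\log\det(I+t^2K_j)$ is convex in $j$ for each $t$. From $K_{j+1}=A^\top K_jA$ and $AA^\top=I-BB^\top$,
\begin{equation}
\frac{\det(I+t^2K_{j+1})}{\det(I+t^2K_j)}
=\det\bigl(I-B^\top\mathcal K(t^2K_j)B\bigr).
\end{equation}
The matrix on the right is positive definite. It is nondecreasing in $j$, because $K_j$ is nonincreasing and $\mathcal K$ is monotone. The ratio is therefore nondecreasing, as required.
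\end{proof}

\section{Bound on the First Two Riccati Iterates}
\label{app:initial}

The estimate \eqref{eq:S0} already gives $\phi_0+\phi_1\leq2n\theta$. We gain the remaining $\theta$ by bounding $\det A$ in two ways.

\begin{proof}[Proof of Lemma~\ref{lem:initial}]
Define $\alpha,\alpha'\in[0,\theta]$ by $\sinh^2\alpha=\lambda_{\min}(S_0)$ and $\sinh^2\alpha'=\lambda_{\min}(S_1)$. As $S_1\preceq S_0\preceq\sinh^2\theta\,I$, it suffices to prove $\alpha+\alpha'\leq\theta$. Suppose instead that $\alpha+\alpha'>\theta$. Then $\alpha,\alpha'>0$, so $K_1=A^\top K_0A\succ0$ and $A$ is invertible.

\emph{Step 1: An upper bound on $|\det A|$.}
Setting $v=0$ in \eqref{eq:Z} gives $Z-H\succeq A^\top ZA$. Hence $0\prec H\prec Z\preceq I$. For $0<t<1$, the matrices $X=t(Z-H)$ and $Y=I-tZ$ are positive definite, and $X+Y=I-tH$. Inequality \eqref{eq:Z} implies $\mathcal R(-tZ)\succeq-X$. Applying the monotone map $\mathcal K$ and using \eqref{eq:linearise}, we obtain
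\begin{equation}
A^\top\,tZ(I-tZ)^{-1}A\preceq X(I-X)^{-1}.
\end{equation}
Since $tZ=X+tH$ and $I-X=Y+tH$, taking determinants gives
\begin{equation}
(\det A)^2\leq\frac{\det X}{\det(X+tH)}\,\frac{\det Y}{\det(Y+tH)}.
\end{equation}
The logarithm of the first quotient is
\begin{equation}
\log\det\bigl(I-tH^{1/2}(X+tH)^{-1}H^{1/2}\bigr).
\end{equation}
This is concave in $X\succ0$, because inversion is matrix convex and $\log\det$ is concave and increasing. Replacing $X$ and $Y$ by their mean therefore cannot decrease the product. Letting $t\to1$ yields
\begin{equation}\label{eq:detupper}
|\det A|\leq\frac{\det(I-H)}{\det(I+H)}.
\end{equation}

\emph{Step 2: A lower bound on $|\det A|$.}
Let $W=D_0^{-1}$ and $\tilde S=D_0^{-1/2}S_1D_0^{-1/2}$, so that $D_0^{-1/2}S_0D_0^{-1/2}=\tilde S+I$. By the definitions of $\alpha$ and $\alpha'$,
\begin{equation}
W\preceq\frac{\tilde S+I}{\sinh^2\alpha},\qquad
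W\preceq\frac{\tilde S}{\sinh^2\alpha'}.
\end{equation}
List eigenvalues in increasing order, and set $\nu_i=\lambda_i(\tilde S)>0$ and
\begin{equation}
\omega_i=\min\Bigl\{\frac{\nu_i+1}{\sinh^2\alpha},\;\frac{\nu_i}{\sinh^2\alpha'}\Bigr\}.
\end{equation}
Both upper bounds on $W$ are increasing affine functions of $\tilde S$. Monotonicity of eigenvalues therefore gives $\lambda_i(W)\leq\omega_i$ and $\lambda_i(W+\tilde S)\leq\omega_i+\nu_i$.

Define $\alpha_i\geq\alpha$ and $\alpha_i'\geq\alpha'$ by $\sinh^2\alpha_i=(\nu_i+1)/\omega_i$ and $\sinh^2\alpha_i'=\nu_i/\omega_i$. Since $(\det A)^2=\det K_1/\det K_0$,
\begin{align}
(\det A)^2
&=\frac{\det\tilde S}{\det(\tilde S+I)}\,
\frac{\det(W+\tilde S+I)}{\det(W+\tilde S)}\notag\\
&\geq\prod_{i=1}^n\frac{\nu_i(\omega_i+\nu_i+1)}{(\nu_i+1)(\omega_i+\nu_i)}
=\prod_{i=1}^n\frac{\tanh^2\alpha_i'}{\tanh^2\alpha_i}.
\end{align}
Equivalently,
\begin{equation}\label{eq:detlower}
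|\det A|\geq\prod_{i=1}^n\frac{1-h_i}{1+h_i},\qquad
h_i=\frac{\sinh(\alpha_i-\alpha_i')}{\sinh(\alpha_i+\alpha_i')}.
\end{equation}
We have $\sinh(\alpha_i-\alpha_i')\sinh(\alpha_i+\alpha_i')=1/\omega_i$ and $\alpha_i+\alpha_i'>\theta$. It follows that
\begin{equation}
0<h_i=\frac1{\omega_i\sinh^2(\alpha_i+\alpha_i')}
<\frac1{\lambda_i(W)\sinh^2\theta}.
\end{equation}
The numbers on the right are the eigenvalues of $H$, which lie in $(0,1)$. Since $(1-h)/(1+h)$ is positive and strictly decreasing on that interval, \eqref{eq:detlower} contradicts \eqref{eq:detupper}.
\end{proof}

\end{document}
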